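# Regularity of Two-Parameter Flows from One Linear Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of flows that carries a base distribution to time marginals $\rho(t)$ induces a velocity in physics time $t$. Schwerdtner, Blickhan, and Peherstorfer showed that this velocity is unique, generates the marginals, and satisfies an $H^1$ bound in terms of the sampling-time velocity. We give a simpler proof that uses no energy estimates. Along each trajectory, the $t$-derivatives of the flow and of its Jacobian solve the same linear ordinary differential equation with different sources. Solving it once gives both the velocity and its gradient, and the bound follows by taking norms. The proof needs only two derivatives of the flow and replaces the exponential dependence on the Hessian by a linear one.

## 1 Introduction

### 1.1 Population Dynamics from Conditional Flows

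**Motivation: Selecting a velocity.** To simulate a curve of probability distributions $(\rho(t))_{t\in[0,T]}$ with particles, one needs a field $u$ with
$$\partial_t\rho+\nabla\cdot(\rho u)=0. \tag{1}$$
Schwerdtner et al. (2026), cited below as [SBP], select one as follows. For each physics time $t$, a velocity $v$ moves a base sample $a$ along a curve $\Phi(a,t,s)$ in sampling time $s$, so that the endpoint at $s=1$ has law $\rho(t)$. The field $u$ is the velocity observed when $t$ varies and $a$ is held fixed.

**The result to be proved.** The main theorem of [SBP] is that $u$ is unique and inherits regularity from $v$. It is stated in three parts, their Propositions 2.1–2.3: uniqueness together with (1), a closed form, and an $H^1$ bound. We prove all three and keep their numbering.

**Example: A travelling shear.** For $v(x,t,s)=(0,g(x_1+t))$ on $\mathbb R^2$, the flow is $\Phi=(a_1,\,a_2+s\,g(a_1+t))$, so $u=(0,\,s\,g'(x_1+t))$. Hence $u$ may be only $C^1$ when $v$ is $C^2$, and a proof under this hypothesis should differentiate $u$ only once.

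### 1.2 Our Approach: Solve First, Then Take Norms

We follow a single base sample. Both $\partial_t\Phi$ and $\partial_tD\Phi$ solve $z'=Dv\,z+g$ with $z(0)=0$, so one formula gives $u$ and $Du$ as integrals over sampling time. The integral for $Du$ contains $u$, but the integral for $u$ does not contain $Du$. We can therefore bound the two in turn. The distributions enter the estimate only in its last line, when we average over the base sample.

### 1.3 Related Work

**Variation of constants.** The integral formula for the derivative of a flow in a parameter is classical. It is the infinitesimal form of the Alekseev–Gröbner formula (Alekseev, 1961) and a basic tool of the chronological calculus of Agrachev and Gamkrelidze (1979); see also Kipka and Ledyaev (2014, Section 3.2). We derive the case that we need.

**Stability of flows.** The closest earlier estimates that we know are those of Driver (2018, Theorems 1.7 and 1.8). They bound the uniform distance between two smooth flows on a manifold, and between their differentials. The Hessian already enters linearly there. We do not use those theorems. Our estimate keeps the source term on its own trajectory, which gives norms weighted by $\rho$ with the constants of [SBP].

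**Flows with several parameters.** The compatibility condition of [SBP] also appears as an integrability condition in path-independent flow matching (Téllez et al., 2026). We know of no earlier proof of the $H^1$ bound other than the one in [SBP].

### 1.4 Comparison with the Energy Method

**Steps that are removed.** The proof in [SBP, Appendix B] starts from a partial differential equation for $u$. A proposed closed form is checked against that equation and is then identified with $\partial_t\Phi$ by a second argument. For the bound, the equation and its spatial gradient yield two energy identities. These give a five-term differential inequality, which is closed with the Cauchy–Schwarz, Young, and Gronwall inequalities. Here the closed form is the solution of a linear ODE, and the bound is read off from it. Of the Gronwall argument, only the one-line growth bound for a linear propagator remains.

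**Justifications that become unnecessary.** The energy method formally uses second derivatives of $u$. It also differentiates a norm that is not yet known to be finite and divides by a norm that vanishes at $s=0$. None of these operations occurs below. For uniqueness and (1) we keep the standard argument, as in [SBP].

### 1.5 Summary of Contributions

(a) We obtain the closed form and the $H^1$ bound of [SBP], with the same constants, from one linear equation.

(b) The same computation gives a bound that is linear in $\int_0^1\|\nabla^2v\|_\infty\,ds$, and an example shows that linear growth is attained.

## 2 Two-Parameter Flows Along Trajectories

This section states the results and solves the linear equation. The proofs of the propositions are in Appendix B.

### 2.1 Flow Maps and Assumptions

Let $\nu$ be a probability measure on $\mathbb R^d$ and let $v:\mathbb R^d\times[0,T]\times[0,1]\to\mathbb R^d$. The flow of $v$ is defined by
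$$\Phi(a,t,s)=a+\int_0^s v(\Phi(a,t,\sigma),t,\sigma)\,d\sigma. \tag{2}$$
Put $\rho(t,s)=\Phi(\cdot,t,s)_\sharp\nu$ and $\rho(t)=\rho(t,1)$. We write $D$ for the spatial Jacobian. As in [SBP], $\Phi$ is a *$C^2$-diffeomorphism* if it is jointly $C^2$ and every $\Phi(\cdot,t,s)$ is a diffeomorphism of $\mathbb R^d$.

The flow has *lifetime one* if every solution of $dx/ds=v(x,t,s)$, started at any point and any sampling time, exists on all of $[0,1]$. This holds when $Dv$ is bounded, as assumed in [SBP, Section 2.1]. Backward existence has to be included, since the forward flow of $v=-x^3$ is not onto.

Like [SBP], we use the textbook theorem on smooth dependence (Hartman, 2002, Chapter V):

> If $v$ is $C^k$ with $k\ge1$, then the solution $X(s;s_0,x,t)$ of $dX/ds=v(X,t,s)$ with value $x$ at $s_0$ is unique, and it is $C^k$ in $(s,s_0,x,t)$ wherever it is defined.

### 2.2 The Induced Velocity

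The physics-time velocity is specified by
$$\partial_t\Phi(a,t,s)=u(\Phi(a,t,s),t,s). \tag{3}$$

**Proposition 2.1.** *Let $v$ be $C^2$ with a flow of lifetime one. Then $\Phi$ is a $C^2$-diffeomorphism, and exactly one field $u$ satisfies (3). This field is $C^1$, and $u(\cdot,t,1)$ solves (1) weakly: for all $\varphi\in C_c^1(\mathbb R^d)$,*
$$\frac{d}{dt}\int\varphi\,d\rho(t)=\int\nabla\varphi\cdot u(\cdot,t,1)\,d\rho(t).$$

### 2.3 Consistency as a Linear Equation

Write $f=\partial_tv$. The compatibility condition of [SBP], with its initial value, is
$$\partial_su+v\cdot\nabla u=Dv\,u+f,\qquad u|_{s=0}=0. \tag{4}$$
Its left side is the derivative of $u$ along a trajectory, so on each trajectory (4) is a linear ODE. We solve this ODE for an arbitrary source.

Let $\Phi$ be a $C^2$-diffeomorphism. Its inverse is jointly $C^2$ by the inverse function theorem, so $v=\partial_s\Phi\circ\Phi^{-1}$ and $u=\partial_t\Phi\circ\Phi^{-1}$ are $C^1$. Fix $(a,t)$. A subscript $s$ on a field, as in $u_s$, $Du_s$, or $f_s$, denotes its value at $(\Phi(a,t,s),t,s)$. Set
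$$J_s=D\Phi(a,t,s),\qquad P_{s,\sigma}=J_sJ_\sigma^{-1}.$$
Differentiating (2) in $a$ gives
$$J_s=I+\int_0^sDv_\sigma J_\sigma\,d\sigma. \tag{5}$$
For continuous vector- or matrix-valued functions $z$ and $g$, it follows that
$$z_s=\int_0^s(Dv_\sigma z_\sigma+g_\sigma)\,d\sigma\ \text{ for all } s\quad\Longrightarrow\quad z_s=\int_0^sP_{s,\sigma}\,g_\sigma\,d\sigma. \tag{6}$$
Indeed, (5) gives $(J^{-1})'=-J^{-1}Dv$, where the prime is $d/ds$. Thus $(J^{-1}z)'=J^{-1}g$, and we integrate from $z_0=0$.

### 2.4 Regularity of the Induced Velocity

**Closed forms.** Two choices of $g$ in (6) give $u$ and $Du$. Below, $D^2v[h]$ is the matrix $\sum_kh_k\,\partial_{x_k}Dv$.

**Proposition 2.2.** *Let the flow $\Phi$ be a $C^2$-diffeomorphism. Then the field $u$ of (3) is the unique $C^1$ solution of (4), and*
$$u_s=\int_0^sP_{s,\sigma}\,f_\sigma\,d\sigma, \tag{7}$$
$$Du_s\,J_s=\partial_tJ_s. \tag{8}$$
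*If $v$ is $C^2$, then also*
$$Du_s=\int_0^sP_{s,\sigma}\big(Df_\sigma+D^2v_\sigma[u_\sigma]\big)P_{\sigma,s}\,d\sigma. \tag{9}$$

Equations (7) and (8) are the two assertions of [SBP, Proposition 2.2].

**The $H^1$ bound.** Let $|\cdot|$ be the Euclidean norm of a vector or the Frobenius norm of a matrix, and let $\|\cdot\|$ be the operator norm. For a field $y$, put
$$\|y\|_{H^1(\rho)}^2(t,s)=\int\big(|y|^2+|Dy|^2\big)(\cdot,t,s)\,d\rho(t,s).$$
For fixed $t$, we take $\|\nabla v\|_\infty$ and $\|\nabla^2v\|_\infty$ to be
$$L(s)=\sup_x\|Dv(x,t,s)\|,\qquad B(s)=\sup_x\sup_{|h|=1}\big|D^2v(x,t,s)[h]\big|.$$
Measuring $Dv$ and $D^2v$ in the Frobenius norm only enlarges $L$ and $B$, so that convention is covered too. Both functions are assumed bounded in [SBP]. We need only that they are integrable. Define
$$w(s)=e^{2\int_s^1L},\qquad b(s)=\int_s^1B,\qquad \kappa(b)=\frac b2+\sqrt{1+\frac{b^2}4}.$$

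**Proposition 2.3.** *Let $v$ be as in Proposition 2.1, fix $t$, and suppose that $L$ and $B$ are integrable. If $u$ is a $C^1$ solution of (4), then*
$$\|u\|_{H^1(\rho)}(t,1)\le\int_0^1\kappa(b(s))\,w(s)\,\|\partial_tv\|_{H^1(\rho)}(t,s)\,ds. \tag{10}$$
*In particular,*
$$\|u\|_{H^1(\rho)}(t,1)\le\int_0^1\|\partial_tv\|_{H^1(\rho)}(t,s)\;e^{\int_s^1\left(\frac12\|\nabla^2v\|_\infty+2\|\nabla v\|_\infty\right)(t,\sigma)\,d\sigma}\,ds. \tag{11}$$

Inequality (11) is [SBP, Proposition 2.3]. Since $\kappa(b)\le1+b$, the bound (10) grows only linearly with the Hessian.

## 3 Example

**An oscillating velocity.** In one dimension, let $v(x,t,s)=t+(1-\cos nx)/n$ with $n\ge1$, and let $\nu=\mathcal N(0,\delta^2)$. At $t=0$ the bounds compare with the true norm as follows (see Appendix A).

| Quantity | Value |
|---|---|
| right side of (11) | $(e^{2+n/2}-1)/(2+n/2)$ |
| right side of (10) | at most $e^2(1+n/2)$ |
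| norm of $u$ at $s=1$, as $\delta\to0$ | $\sqrt{1+n^2/4}$ |

A bound that holds for all base distributions therefore cannot grow more slowly than linearly in the Hessian.

## 4 Conclusions and Limitations

*Conclusions.* The regularity of the physics-time velocity follows from variation of constants along single trajectories. Because the underlying estimate (13) is pointwise, taking its $L^p(\nu)$ norm gives the corresponding $W^{1,p}(\rho)$ bound for every $p\ge1$. Taking its supremum over $a$ bounds the Lipschitz constant of $u(\cdot,t,1)$.

*Limitations.* The bound is still exponential in $\int_0^1L$. As in [SBP], regularity of $v$ is a hypothesis. We do not study when training produces such a field, or the error made in fitting $u$ by regression.

## References

- Agrachev, A. A. and Gamkrelidze, R. V. The exponential representation of flows and the chronological calculus. *Math. USSR Sbornik* 35(6), 1979.
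- Alekseev, V. M. An estimate for the perturbations of the solutions of ordinary differential equations (in Russian). *Vestnik Moskov. Univ. Ser. I Mat. Meh.*, 1961.
- Driver, B. K. On truncated logarithms of flows on a Riemannian manifold. arXiv:1810.02414, 2018.
- Hartman, P. *Ordinary Differential Equations*, 2nd edition. SIAM, 2002.
- Kipka, R. J. and Ledyaev, Y. S. Extension of chronological calculus for dynamical systems on manifolds. arXiv:1405.3997, 2014.
- [SBP] Schwerdtner, P., Blickhan, T., and Peherstorfer, B. Two-parameter flows for learning population dynamics of physical systems. arXiv:2605.26285, 2026.
- Téllez, F., Zamani, A., Martin, P., Ni, S., Wolf, G., Belilovsky, E., Sanjari, S., and Zhang, Y. Path-independent flow matching for multi-parameter generative dynamics. arXiv:2605.13487, 2026.

## A Details about the example

Here $f=1$, $Dv=\sin nx$, and $D^2v=n\cos nx$. Hence $\|f\|_{H^1(\rho)}=1$, $L=1$, and $B=n$. The first row of the table follows by integration. The second follows from $w\le e^2$ and $\kappa(b(s))\le1+n(1-s)$.

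At $t=0$, the trajectory from $a=0$ stays at $0$ and has $P_{s,\sigma}=1$. On it, (7) gives $u_s=s$ and (9) gives $Du_1=n/2$. The function $a\mapsto|u_1|^2+|Du_1|^2$ is continuous, and it is bounded by (13) below. Its mean under $\mathcal N(0,\delta^2)$ therefore tends to $1+n^2/4$ as $\delta\to0$.

## B Proofs

### B.1 Proof of Proposition 2.1

The maps $\Phi(a,t,s)=X(s;0,a,t)$ and $\Psi(x,t,s)=X(0;s,x,t)$ are defined everywhere because the lifetime is one. They are $C^2$ by smooth dependence and mutually inverse by uniqueness. So (3) is equivalent to
$$u(x,t,s)=(\partial_t\Phi)(\Psi(x,t,s),t,s),$$
which shows that $u$ exists, is unique, and is $C^1$.

The function $(a,t)\mapsto\varphi(\Phi(a,t,1))$ is $C^1$ and vanishes for $a$ outside the compact set $\Psi(\operatorname{supp}\varphi\times[0,T]\times\{1\})$. We may thus differentiate under the integral. At $s=1$,
$$\frac d{dt}\int\varphi\,d\rho(t)=\int\nabla\varphi(\Phi)\cdot\partial_t\Phi\,d\nu=\int\nabla\varphi\cdot u\,d\rho(t).\qquad\square$$

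### B.2 Proof of Proposition 2.2

*The velocity.* Differentiating (2) in $t$ shows that $z_s=\partial_t\Phi(a,t,s)=u_s$ satisfies the left side of (6) with $g=f$. This gives (7).

By the chain rule, and because the trajectories cover the whole domain, a $C^1$ field solves (4) exactly when it satisfies the left side of (6) with $g=f$ on every trajectory. So $u$ solves (4), and by (6) every $C^1$ solution equals $u$.

*The Jacobian.* Differentiating (3) in $a$ gives (8). If $v$ is $C^2$, the integrand of (5) is $C^1$, and we may differentiate (5) in $t$. This shows that $z_s=\partial_tJ_s$ satisfies the left side of (6) with
$$g_\sigma=\big(Df_\sigma+D^2v_\sigma[u_\sigma]\big)J_\sigma .$$
Apply (6), multiply on the right by $J_s^{-1}$, and use (8) to obtain (9). $\square$

### B.3 Proof of Proposition 2.3

By Proposition 2.2, $u$ satisfies (7) and (9). For $h\neq0$, (5) gives $\big|\frac d{ds}\log|J_sh|\big|\le L(s)$. Hence $\|P_{s,\sigma}\|$ and $\|P_{\sigma,s}\|$ are at most $e^{\int_\sigma^sL}$ for $\sigma\le s$.

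Since $w(s)\,e^{\int_\sigma^sL}\le w(\sigma)$, taking norms in (7) gives
$$w(s)\,|u_s|\le\int_0^sw(\sigma)\,|f_\sigma|\,d\sigma. \tag{12}$$
Now take norms in (9), using $|PMQ|\le\|P\|\,|M|\,\|Q\|$. Then insert (12) and exchange the order of integration:
$$|Du_1|\le\int_0^1w(s)\big(|Df_s|+B(s)\,|u_s|\big)\,ds\le\int_0^1w(s)\big(|Df_s|+b(s)\,|f_s|\big)\,ds.$$
Together with (12) at $s=1$, this says that, componentwise,
$$\begin{pmatrix}|u_1|\\ |Du_1|\end{pmatrix}\le\int_0^1w(s)\begin{pmatrix}1&0\\ b(s)&1\end{pmatrix}\begin{pmatrix}|f_s|\\ |Df_s|\end{pmatrix}ds.$$
The singular values of the $2\times2$ matrix have product $1$ and squares summing to $2+b^2$. They therefore differ by $b$, and the larger one is $\kappa(b)$. Taking Euclidean norms yields, for every $a$,
$$\sqrt{|u_1|^2+|Du_1|^2}\le\int_0^1\kappa(b(s))\,w(s)\sqrt{|f_s|^2+|Df_s|^2}\,ds. \tag{13}$$
Take the $L^2(\nu)$ norm in $a$. Since $\Phi(\cdot,t,s)_\sharp\nu=\rho(t,s)$, Minkowski's integral inequality gives (10). Finally, $\kappa(b)=e^{\operatorname{arsinh}(b/2)}\le e^{b/2}$ gives (11). $\square$
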